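\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\PO}{\mathcal{P}_o}
\newcommand{\PF}{\mathcal{P}_f}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Error Reduction with One Random Phase Mask:\\ Convergence without the Zero-Padding Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fannjiang and Liao proved that, under one random phase illumination, a fixed point of the Error Reduction (ER) algorithm is the true image if its Fourier magnitude projection satisfies the zero-padding condition. We replace this assumption on the unknown limit by assumptions on the image class and the initial guess. For images with bounded peak-to-average ratio, ER converges to the true image from one diffraction pattern, at a rate independent of the image size. This holds if the mask is finer than the image by a large constant factor. It also holds at equal resolution and oversampling ratio one, under a convex constraint of low complexity such as a total variation bound. Nonnegative images are recovered geometrically from the constant initial guess. If the constraint also bounds the dynamic range, the true image is the only nonzero fixed point and attracts every nonzero initial guess in the constraint set. Without such a bound, traps can exist.
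\end{abstract}

\section{Introduction}

In Fourier phase retrieval one measures the modulus of the Fourier transform of an image and seeks the image. The oldest method in common use is Error Reduction (ER) \cite{GS,Fienup}, which alternates between fitting the data and imposing an object-domain constraint. ER often stalls at a fixed point that does not fit the data. Fannjiang and Liao \cite{FL} found numerically that one random phase mask largely cures this, and they proved a conditional theorem in that direction. The aim of this paper is to prove convergence with no assumption on the limit.

Let $\cN\subset\mathbb Z^d$ be a box with $N_1\times\cdots\times N_d=N$ pixels. The data are sampled on the lattice
\[
\cL=\prod_{j=1}^d\Big\{0,\frac1{M_j},\dots,\frac{M_j-1}{M_j}\Big\},\qquad M_j\ge N_j,\qquad M=|\cL| .
\]
The mask values $\lambda(n)$, $n\in\cN$, are independent and uniform on the unit circle, and $\Lambda$ is multiplication by $\lambda$. Put
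\[
\Phi g(\omega)=N^{-1/2}\sum_{n\in\cN}g(n)e^{-2\pi i n\cdot\omega},\qquad A=\Phi\Lambda .
\]
The image $f$ is fixed before the mask is drawn. The data are the single pattern $Y=|G|$, where $G=Af$.

Our main result, Theorem \ref{main}, concerns the arrays that have no tall peak and whose correlation with $f$ exceeds a constant, which may be arbitrarily small. ER has no false fixed point among them and converges to the true image from each of them. The difficulty is that all the data share one mask, which is reused at every step. We overcome it by showing that $Af$ and $Ah$ are nearly independent as functions of the frequency, simultaneously for all feasible errors $h\perp f$.

Section \ref{known} reviews earlier work. Section \ref{alg} describes the algorithm and states the main theorem, and Section \ref{ex} applies it to specific constraints. Section \ref{concl} concludes. The longer proofs are in the appendices.

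We write $\Av$ for the average over $\cN$ or $\cL$. All norms are normalized: $\ip xy=\Av(\bar xy)$, $\|x\|_p=(\Av|x|^p)^{1/p}$ and $\|x\|=\|x\|_2$. Thus $\Phi$ and $A$ are isometries. We scale so that $\|f\|=\|Y\|=1$, and write $\hat x=x/\|x\|$. We set $\sgn z=z/|z|$, where $\sgn0$ may be any unit complex number, chosen anew at each occurrence. The letter $\xi$ denotes a standard complex Gaussian variable. Constants $C,c>0$ are absolute unless a subscript or the text says otherwise.

\section{Uniqueness and Earlier Convergence Results}\label{known}

A random mask removes the shift and twin-image ambiguities for real-valued and sector-constrained images \cite{F}. From this, Fannjiang and Liao derived the following.

\begin{theorem}[{\cite[Theorem 4]{FL}}]\label{old}
Suppose that $f(0)\ne0$, that the support of $f$ does not lie on a line, and that $M_j=2N_j-1$. Let $f_*$ be a fixed point of ER whose Fourier magnitude projection vanishes outside $\cN$. Under the real-valuedness constraint, $f_*=\pm f$ almost surely. Under the constraint that all phases lie in $[\alpha,\beta]$, $f_*=e^{i\nu}f$ for some $\nu$ with probability at least $1-N((\beta-\alpha)/2\pi)^{\lfloor S/2\rfloor}$, where $S$ is the number of nonzero pixels.
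\end{theorem}

The zero-padding hypothesis says that the projection of $f_*$ already has both the right data and the right support. The theorem does not say whether ER reaches such a point.

Chen, Fannjiang and Liu \cite{CFL} later proved local geometric convergence of alternating projections with one or two patterns, and Chen and Fannjiang \cite{CF} did so for the Douglas--Rachford algorithm. These results rest on a positive spectral gap. They give no bound on the basin or the rate that is uniform in $N$. Quantitative results for alternating projections are known for independent Gaussian measurements \cite{NJS,W,Z}. In that model, Soltanolkotabi \cite{S} treated projected gradient methods under general priors by means of Gaussian widths.

For coded diffraction patterns, the quantitative guarantees we know of use a number of masks that grows with the number $n$ of unknowns. For PhaseLift this number was reduced from $O(\log^4n)$ \cite{CLS} to $O(\log^2n)$ \cite{GKK} and then to $O(\log n)$ \cite{HL}. Stability and nonconvex methods are treated in \cite{CJWX,HW}. Hu et al.\ \cite{Hu} recently showed, numerically and experimentally, that one pattern suffices when an image prior is used, and they point out that the existing guarantees need several masks. Theorem \ref{main} is a guarantee for one mask, and the algorithm is ER itself.

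\section{Phasing Algorithm}\label{alg}

\subsection{Projections}

The object-domain constraint is a closed convex cone $\Gamma\subset\CC^{\cN}$ that contains $f$ and does not depend on the mask. The projection $\PO$ onto $\Gamma$ discards any zero padding, and $\PF$ is the Fourier magnitude projection. ER is therefore the iteration
\begin{equation}\label{er}
f_{k+1}=\PO\PF f_k=\PO T(f_k),\qquad T(x)=A^*(Y\sgn Ax).
\end{equation}
Note that $\|T(x)\|\le1$. We shall use the standard properties of the projection onto a convex cone:
\begin{equation}\label{cone}
\|\PO z\|^2=\Re\ip{\PO z}{z},\qquad \Re\ip y{\PO z}\ge\Re\ip yz\quad(y\in\Gamma).
\end{equation}

\subsection{Oversampling}

The feasible error directions form the set
\[
D=\{h:\ \|h\|=1,\ \ip fh=0,\ h\in\operatorname{span}_{\CC}\{f,x\}\text{ for some }x\in\Gamma\}.
\]
Its Gaussian width is $W(D)=\sqrt N\,\EE\sup_{h\in D}\Re\ip\zeta h$, where $\zeta$ has independent standard complex Gaussian entries. We assume one of two conditions.
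\begin{itemize}
\item[(A)] $\cN$ is partitioned into cells of any shape, each with at least $m$ pixels, and every $x\in\Gamma$ is constant on each cell.
\item[(B)] $W(D)^2\le N/(\log N)^8$.
\end{itemize}
Condition (A) describes an arbitrary image behind a mask with $m$ phases per image pixel. With equal cells, the oversampling ratio (data per unknown) is $\sigma=mM/N$. It will be a constant, with no logarithmic factor. Under (B) the mask and the image have the same resolution, and $M=N$ gives $\sigma=1$.

\subsection{Error reduction}

For $x\ne0$, write $\ip f{\hat x}=e^{i\nu}\cos\theta$ with $\theta=\theta(x)\in[0,\pi/2]$, and define
\begin{gather*}
r(x)=\Re\ip f{\hat x},\qquad b(x)=\ip{|A\hat x|}Y=\ip{\hat x}{T(x)},\qquad \Psi(x)=b(x)r(x),\\
Q(x)=\ip{f-\ip{\hat x}f\hat x}{T(x)} .
\end{gather*}
Then $\cos\theta\le b\le1$, and the squared residual is $\|\,|Ax|-Y\|^2=\|x\|^2-2\|x\|b(x)+1$. The first inequality below is a form of the classical error-decreasing property. The second will make $\Psi$ a Lyapunov function.

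\begin{proposition}\label{mono}
Let $x\in\Gamma\setminus\{0\}$ with $b(x)>0$, and let $x^+=\PO T(x)$. Then
\[
b(x)\le\Re\ip{\hat x}{x^+}\le\|x^+\|\le b(x^+).
\]
If $\Psi(x)+\Re Q(x)\ge0$, then also
\[
\Psi(x^+)\ge\Re\ip f{x^+}\ge\Psi(x)+\Re Q(x).
\]
\end{proposition}

\begin{proof}
By \eqref{cone}, $\Re\ip{\hat x}{x^+}\ge b(x)$ and $\|x^+\|^2=\Re\ip{Ax^+}{Y\sgn Ax}\le\|x^+\|b(x^+)$. Also $\Re\ip f{x^+}\ge\Re\ip f{T(x)}=\Psi(x)+\Re Q(x)$. Finally, $\Psi(x^+)=\Re\ip f{x^+}\,b(x^+)/\|x^+\|$.
\end{proof}

We say that an event holds \emph{with high probability} if its failure probability is $O(N^{-q})$ for every $q$, provided in case (A) that $m$ is large enough. Here we always assume $\|f\|_\infty\le K$ and $M\le KN$. The threshold for $m$ depends only on $K$ and the numerical parameters of the statement, and the implied constant depends only on these and $q$.

Let $\cX$ be the class of locally Lipschitz functions $\chi:\CC^2\to\CC$ such that, almost everywhere,
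\[
|\chi(z,v)|+|\nabla_z\chi(z,v)|\le(1+|v|)^2,\qquad|\nabla_v\chi(z,v)|\le1+|v| .
\]
Put $\chi^\circ(z,v)=\chi(z,v)-\EE\chi(\xi,v)$.

\begin{proposition}\label{indep}
Assume (A) or (B), and let $\ep>0$. For each $\chi\in\cX$, with high probability,
\[
\sup_{h\in D}|\Av\chi^\circ(G,Ah)|\le\ep .
\]
The threshold for $m$ and the probability bound do not depend on $\chi$.
\end{proposition}

The proof is in Appendix \ref{appA}. The quadratic growth in $v$ is the main point, because $Ah$ can put most of its energy on a vanishing fraction of the frequencies.

Call $x\in\Gamma\setminus\{0\}$ \emph{$K$-admissible} if
\[
\|x\|_\infty\le K\|x\|\qquad\text{and}\qquad r(x)\ge1/K .
\]

\begin{theorem}\label{main}
For every $K\ge2$ there are $m_0$ and $N_0$ with the following property. Let $N\ge N_0$, $M\le KN$ and $\|f\|_\infty\le K$. Assume either (A) with $m\ge m_0$, or (B). Then the following statements hold together with probability at least $1-N^{-10}$.
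\begin{itemize}
\item[\rm(a)] Every $K$-admissible fixed point of ER has the form $e^{i\nu}f$. More generally, if $Y$ is replaced by any $\tilde Y\ge0$, every $K$-admissible fixed point $f_*$ satisfies
\[
\min_\nu\|f_*-e^{i\nu}f\|\le21K\|\tilde Y-Y\| .
\]
\item[\rm(b)] Suppose that $\|\PO z\|_\infty\le K\|z\|_\infty$ for all $z$. From every $K$-admissible $f_0$, the iterates \eqref{er} converge to $f$ up to a global phase, and $\min_\nu\|f_k-e^{i\nu}f\|\le C_Kk^{-1/2}$.
\item[\rm(c)] If in addition $\Gamma$ consists of real-valued arrays, then
\[
\|f_k-f\|\le\tfrac32K\,(8/9)^{k/2},\qquad k\ge1 .
\]
If instead $\Gamma$ is a complex subspace, the same bound holds for $\min_\nu\|f_k-e^{i\nu}f\|$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{appB}. The hypothesis on $\PO$ in (b) holds for cell averaging followed by a pixelwise projection onto a convex cone. It also holds whenever $\|x\|_\infty\le K\|x\|$ on $\Gamma$, since $\|\PO z\|\le\|z\|$.

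\section{Examples}\label{ex}

In this section $M\le KN$ and $\|f\|_\infty\le K$, and the corollaries hold with high probability.

\subsection{Sector constraint}

\begin{corollary}\label{sector}
Let $\Gamma$ be the set of arrays that are constant on the cells in (A) and have phases in $[\alpha,\beta]$, where $\beta-\alpha<\pi$. Then ER started at the constant array $e^{i(\alpha+\beta)/2}$ converges to $f$ up to a global phase. For nonnegative images, $\|f_k-f\|\le\frac32K(8/9)^{k/2}$.
\end{corollary}

\begin{proof}
Since $\|f\|_1\ge\|f\|^2/\|f\|_\infty\ge1/K$, the initial guess is $K'$-admissible with $K'=K/\cos((\beta-\alpha)/2)$.
\end{proof}

\subsection{Unknown edges at oversampling ratio one}

Let $\cN$ be a square whose side is a power of two. Let $\TV(x)$ be the unnormalized sum of $|x(n)-x(n')|$ over adjacent pairs of pixels.

\begin{corollary}\label{tv}
Let $f\ge0$ satisfy $\max f\le K\Av f$, and suppose that $f$ jumps across at most $N/(\log N)^{12}$ adjacent pairs. Put $\kappa=\TV(f)/\Av f$ and
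\[
\Gamma=\{x\ge0:\ \max x\le K\Av x,\ \ \TV(x)\le\kappa\Av x\}.
\]
Then ER started at $f_0=1$ satisfies $\|f_k-f\|\le\frac32K(8/9)^{k/2}$, even when $M=N$.
\end{corollary}

The algorithm needs $K$ and $\kappa$, but not the support or the positions of the edges. A piecewise constant phantom has only $O(\sqrt N)$ jumps.

\begin{proof}
We check (B). Let $J$ be the set of jumps and $s=|J|\le2N$, and let $|\cdot|_2$ be the Euclidean norm. For $x\in\Gamma$, put $h=x-\ip fxf$. The triangle inequality and the constraint on $\TV(x)$ give
\[
\sum_{J^c}|\nabla h|\le\sum_J|\nabla h|+\kappa\Av h .
\]
Since $\kappa\le Ks$ and $|\Av h|\le|h|_2/\sqrt N$, we get $\TV(h)\le CK\sqrt s\,|h|_2$. The $j$th largest orthonormal Haar coefficient of a mean-zero image $u$ is at most $C\TV(u)/j$ in modulus \cite{CDPX,NW}. So the moduli of the Haar coefficients of $h$ sum to at most $(1+CK\sqrt s\log N)|h|_2$. Hence $W(D)^2\le CK^2(1+s)(\log N)^3$, and (B) holds for large $N$. Every $x\in\Gamma$ has $\|x\|_\infty\le K\|x\|$, and $r(1)=\Av f\ge1/K$. Now apply Theorem \ref{main}(c).
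\end{proof}

\subsection{A unique fixed point}

\begin{corollary}\label{unique}
Assume (A) or (B). Suppose that every $x\in\Gamma$ has phases in $[\alpha,\beta]$, where $\beta-\alpha<\pi/2$, and satisfies $\|x\|_\infty\le K|\Av x|$. Suppose also that $\min|f|\ge1/K$. Then every nonzero fixed point of ER has the form $e^{i\nu}f$, and ER converges to such a point from every nonzero $f_0\in\Gamma$. For nonnegative images the limit is $f$ and the convergence is geometric.
\end{corollary}

\begin{proof}
For $x\in\Gamma$ we have $\|x\|\le\|x\|_\infty\le K\|x\|_1\le K\|x\|$ and $\Re\ip fx\ge\cos(\beta-\alpha)\|x\|_1/K$. So every nonzero $x\in\Gamma$ is admissible with constant $K^2/\cos(\beta-\alpha)$.
\end{proof}

This is the conclusion of Theorem \ref{old} for all nonzero fixed points. The hypothesis on $\Gamma$ holds for the cone of Corollary \ref{tv}. For $\beta-\alpha<\pi/2$, it holds for the cone of Corollary \ref{sector} once the convex constraint $\|x\|_\infty\le K\Re(e^{-i(\alpha+\beta)/2}\Av x)$ is added.

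Some bound on the peaks is necessary, as the next result shows. Its proof is in Appendix \ref{appC}.

\begin{proposition}\label{trap}
Fix $d$, $K$ and a sufficiently large integer $\ell$. Let $\cN$ be tiled by cubes of side $\ell$, at least two in each direction. Let $\Gamma$ be the cone of nonnegative arrays that are constant on the cubes. With probability tending to one as $N\to\infty$, ER has a nonzero fixed point $f_*$ that locally minimizes the residual on $\Gamma$ and has $\cos\theta(f_*)\le1/10$.
\end{proposition}

\subsection{No sign or phase constraint}

Without a sector condition, the constant array need not be correlated with $f$. We then use a smooth version of the null initialization of \cite{CFL}.

\begin{corollary}
Let $\Gamma$ be the space of all real-valued, or all complex-valued, arrays that are constant on the cells in (A). Let $f_0$ minimize $\Av(e^{-Y^2}|Ax|^2)$ over the unit sphere of $\Gamma$. Then $\min_\nu\|f_k-e^{i\nu}f\|\le\frac32K(8/9)^{k/2}$ for $k\ge1$.
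\end{corollary}

\begin{proof}
Apply Proposition \ref{indep} to constant multiples of $e^{-|z|^2}|z|^2$, $e^{-|z|^2}\bar zv$ and $e^{-|z|^2}|v|^2$. On the unit sphere of $\Gamma$ the quadratic form equals $\frac14+\frac14\sin^2\theta+O(\ep)$. So after a change of sign or global phase, $\|f_0-f\|=O(\sqrt\ep)$. The proof of Theorem \ref{main}(b,c) uses only that $r(f_0)\ge1/K$ and that $\hat f_0$ is within a certain $\ep_0(K)>0$ of an array bounded by $K$. Both hold for small $\ep$.
\end{proof}

\section{Conclusion}\label{concl}

With one random phase mask and a number of data proportional to the number of unknowns, ER converges to the true image from an explicit initial guess, at a rate independent of the image size. Under the constraints of Corollary \ref{unique} it has no nonzero false fixed point.

Theorem \ref{main} does not formally contain Theorem \ref{old}, since it requires a bounded peak-to-average ratio and one of the conditions (A) and (B). The constants $m_0$ and $N_0$ produced by the proof are large, and we have not optimized them or the power of the logarithm in (B). We do not treat the case in which the mask has the resolution of the image and the only constraint is pixelwise.

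\bigskip
\centerline{\Large\bf Appendices}
\appendix

\section{Proof of Proposition \ref{indep}}\label{appA}

We use three standard facts; see \cite{V} for Gaussian concentration and covering numbers. A net is always a subset of the set it covers, and is taken in the norm $\|\cdot\|$ unless stated otherwise.

\begin{itemize}
\item[(F1)] If $|F(\lambda)-F(\lambda')|\le B\|\lambda-\lambda'\|$, then $\mathbb P(|F-\EE F|>u)\le4e^{-cNu^2/B^2}$. This holds because a uniform phase is a Lipschitz function of a Gaussian variable. Note that $\lambda\mapsto Ax$ is $\|x\|_\infty$-Lipschitz.
\item[(F2)] If $\|x\|_\infty,\|y\|_\infty\le H$, then for each $\omega$ the law of $(Ax(\omega),Ay(\omega))$ is within $CHN^{-1/6}$, on $1$-Lipschitz test functions, of the circular Gaussian law with the same covariance. This follows from Lindeberg's replacement argument after smoothing at scale $HN^{-1/6}$.
\item[(F3)] For any $\eta,\ep>0$, the set $D$ and the unit sphere of $\Gamma$ have $\eta$-nets of size at most $e^{\ep N}$, once $N$ and, in case (A), $m$ are large. In case (A) this is the volume bound in real dimension $2N/m$. In case (B), Sudakov's inequality gives an $\eta$-net of $D$ of size $\exp(CW(D)^2/\eta^2)$, and each element of $\Gamma$ is a combination of $f$ and an element of $D$.
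\end{itemize}

Let $[u,v]$ be the law of $(u(\omega),v(\omega))$ for $\omega$ uniform on $\cL$, and define $[v]$ likewise. Let $d_{BL}$ be the distance between laws given by $1$-Lipschitz test functions bounded by one. Let $\gamma_x$ be the circular Gaussian law on $\CC^2$ whose covariance is the Gram matrix of $(f,x)$. An array is \emph{$(H,\ep)$-flat} if it is within $\ep$ of an array bounded by $H$. Equivalently, it is within $\ep$ of the array obtained by clipping its modulus at $H$.

We begin with bounded test functions.

\begin{lemma}\label{weak}
Let $\ep,H>0$. With high probability:
\begin{itemize}
\item[\rm(i)] $d_{BL}([G,Ah],\operatorname{law}(\xi)\otimes[Ah])\le\ep$ for all $h\in D$;
\item[\rm(ii)] $d_{BL}([G,Ax],\gamma_x)\le3\ep$ for all $(H,\ep)$-flat unit vectors $x\in\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
All these laws have bounded second moments. By Chebyshev's inequality and the Arzel\`a--Ascoli theorem, it suffices to treat one test function $\chi$ with accuracy $O(\eta)$, for an arbitrarily small $\eta$. The discrepancies are Lipschitz in $h$ and $x$. By (F3), it therefore suffices to treat one vector with failure probability $4e^{-c'N}$, where $c'>0$ depends only on $K,H,\eta$.

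For (ii), apply (F1) and (F2) to $(f,x')$, where $x'$ is $x$ clipped at $H$. Clipping is $1$-Lipschitz, so we get $d_{BL}([G,Ax'],\gamma_{x'})\le\ep$ for all unit $x\in\Gamma$. If $\|x-x'\|\le\ep$, replacing $x'$ by $x$ moves each of the two laws by at most $\ep$.

For (i), let $S=\{|h|>K/\eta\}$, so that $\|f1_S\|\le\eta$. Condition on the phases in $S$. Then $\Av\chi^\circ(G,Ah)$ is $CK/\eta$-Lipschitz in the other phases, so by (F1) it remains to bound its conditional mean. Let $f'$ and $h'$ be the restrictions of $f$ and $h$ to $S^c$. Replacing $G$ by $Af'$ costs at most $\eta$. We have $\|f'\|^2\ge1-\eta^2$ and $|\ip{f'}{h'}|\le\eta$. So by (F2), the law of $(Af'(\omega),Ah'(\omega))$ is within $O(\eta)+o(1)$ of that of a pair $(\xi,\zeta)$ with independent components. For the fixed number $u=A(h1_S)(\omega)$ we have $\EE\chi^\circ(\xi,\zeta+u)=0$. The conditional mean is thus $O(\eta)+o(1)$.
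\end{proof}

To control the large values of $Ah$ we use Maurey's empirical method, in the manner of Rudelson and Vershynin \cite{RV}. Below, $U$ stands for either $\Phi$ or $\Phi^*$. In both cases $\|Ug\|_\infty\le\sqrt N\|g\|_1$.

\begin{lemma}\label{maurey}
Let $\varrho>0$ and $p\ge2$, and let $R\ge1$ be an integer. There is a set of at most $(e+4eKN/R)^R$ arrays that approximates every $Ug$ with $\|g\|_1\le\varrho$ to within $C\varrho\sqrt{pN/R}$ in the norm $\|\cdot\|_p$. In particular, given $\eta,\ep>0$, every subset of $\{Ug:\|g\|_1\le\varrho\}$ has an $\eta$-net of size at most $e^{\ep N}$ if $\varrho$ is small and $N$ is large.
\end{lemma}

\begin{proof}
The array $Ug/(\varrho\sqrt{2N})$ is a convex combination of the at most $4KN$ arrays obtained by multiplying a Fourier character by $\pm1$ or $\pm i$. Average $R$ independent samples from this combination. By symmetrization and Khintchine's inequality, the expected error in $\|\cdot\|_p$ is at most $C\sqrt{p/R}$. Counting multisets of size $R$ gives the first claim. For the second, take $p=2$ and let $R$ be a small multiple of $N$.
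\end{proof}

Put $\psi_s(z)=\min\{1,(2-|z|/s)_+\}$ and $\varphi_s=\psi_s-\psi_{s/2}$. In the rest of this appendix $s,s',s_0,s_1$ are powers of two, at least one. Then $1=\psi_{s_0}+\sum_{s>s_0}\varphi_s$, and $\varphi_s\ge0$ vanishes outside the annulus $s/2<|z|<2s$. Define
\[
\Theta_s(z)=\min\{(2|z|-s/2)_+,\,|z|,\,2s\}\sgn z,\qquad d_s(u,v)=s\|\Theta_s(u)-\Theta_s(v)\|_1 .
\]
The map $\Theta_s$ is $2$-Lipschitz. Any function that vanishes outside the annulus is unchanged by composition with $\Theta_s$. If $\|v\|\le2$ and $t\le s/8$, then
\begin{equation}\label{level}
d_s(u,v)\le Ct/s+4s^2\Av 1_{\{|u-v|>t\}} .
\end{equation}
Indeed, where $|u-v|\le t$, both values of $\Theta_s$ vanish unless $|v|\ge s/8$, and the latter set has density at most $256/s^2$.

Define the convex sets
\[
\cK_s(U)=\{u+Ug:\ \|u\|_\infty\le s^{7/8},\ \|g\|_1\le s^{-7/8}\},\qquad \cK(U,s_0)=\bigcap_{s_0<s\le N}\cK_s(U).
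\]
They do not depend on the mask.

\begin{lemma}\label{nets}
Let $s_0$ exceed an absolute constant, let $N$ be large, and let $\cS$ be a subset of $\cK(U,s_0)$ in the unit ball. Then $\|v\|_\infty\le CN^{1/4}$ on $\cS$. For $s_0<s\le2CN^{1/4}$, the set $\cS$ has a $d_s$-net of radius $C's^{-1/8}$ and logarithmic size at most $C_KNs^{-7/3}\log s$.
\end{lemma}

\begin{proof}
For the first claim, use $\cK_s(U)$ with $s$ of order $N^{2/7}$. For the second, apply Lemma \ref{maurey} with $\varrho=s^{-7/8}$, $p=4$ and $R=\lceil Ns^{-7/3}\rceil$. By Markov's inequality, the error in approximating $Ug$ exceeds $s^{7/8}$ on a set of density at most $Cs^{-7+14/3}=Cs^{-7/3}$. Then \eqref{level} with $t=2s^{7/8}$ bounds the $d_s$-distance from $v$ to the approximant by $Cs^{-1/8}+Cs^{-1/3}$. Choose one point of $\cS$ from each of the resulting balls that meets $\cS$.
\end{proof}

The next lemma is the step that avoids logarithmic factors. The part of $Ah$ lying outside $\cK(\Phi,s_0)$ has an inverse transform in the corresponding set for $\Phi^*$. Such an array, after multiplication by $\bar\lambda$, averages out over the cells.

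\begin{lemma}\label{caseA}
Assume (A). Let $\eta>0$, and let $s_0$ be large in terms of $\eta$ and $K$. With high probability, every $Ah$ with $h\in D$ is within $\eta$ of an element of $\cK(\Phi,s_0)$ of norm at most one.
\end{lemma}

\begin{proof}
Let $v$ be the projection of $Ah$ onto $\cK=\cK(\Phi,s_0)$, and put $w=Ah-v$. Since $0\in\cK$, we have $\|v\|,\|w\|\le1$ and
\[
0\le\Re\ip wv=\max_{u\in\cK}\Re\ip wu\le1 .
\]
For finitely many compact convex sets with a common interior point, the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained \cite[Corollary 16.4.1]{R}. Hence $w=\sum_{s'>s_0}w_{s'}$ with
\[
\sum_{s'}\big((s')^{7/8}\|w_{s'}\|_1+(s')^{-7/8}\|\Phi^*w_{s'}\|_\infty\big)\le1 .
\]
Splitting the sum into $s'\le s$ and $s'>s$ shows that $y=\Phi^*w$ lies in $\cK_s(\Phi^*)$ for every $s$. Thus $y$ belongs to the deterministic set
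\[
\cY=\{y:\|y\|\le1\}\cap\{\Phi^*w:\|w\|_1\le s_0^{-7/8}\}\cap\bigcap_s\cK_s(\Phi^*).
\]
Let $P$ denote averaging over the cells. Since $Ph=h$,
\[
\|w\|^2\le\Re\ip w{Ah}=\Re\ip{P(\bar\lambda y)}h\le\|P(\bar\lambda y)\| .
\]
It remains to show that $\sup_{y\in\cY}\|P(\bar\lambda y)\|\le\eta^2$ with high probability.

For a fixed array $u$ we have $\EE\|P(\bar\lambda u)\|^2\le\|u\|^2/m$. So by (F1),
\begin{equation}\label{avg}
\mathbb P\big(\|P(\bar\lambda u)\|>\|u\|/\sqrt m+t\big)\le4\exp(-cNt^2/\|u\|_\infty^2).
\end{equation}
Fix a large $s_1$. For $s>s_1$, put $y_s=y\varphi_s(y)$ and $z_s=P(\bar\lambda y_s)$. Only levels $s\le CN^{1/4}$ occur. Apply \eqref{avg} to $y_s$ with $t=s^{-1/8}$, for $y$ in the net of Lemma \ref{nets}. The exponent $cNs^{-9/4}$ is at least $cN^{7/16}$. It dominates the logarithmic size of the net when $s_1$ is large, because $9/4<7/3$. Since $\|y_s-y_s'\|^2\le Cd_s(y,y')$, with high probability
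\[
\|z_s\|\le\|y_s\|/\sqrt m+Cs^{-1/16}\qquad\text{for all }y\in\cY\text{ and }s>s_1 .
\]
The operator $P$ contracts both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. So for $s<s'$,
\[
|\ip{z_s}{z_{s'}}|\le2s\|y_{s'}\|_1\le4(s/s')\Av\big(|y|^2\varphi_{s'}(y)\big).
\]
Use this bound for pairs of levels at least $J$ octaves apart, and Cauchy--Schwarz for the others. As $\sum_s\|y_s\|^2\le1$, we get
\begin{equation}\label{high}
\Big\|\sum_{s>s_1}z_s\Big\|^2\le CJ(m^{-1}+s_1^{-1/8})+C2^{-J}.
\end{equation}

The remaining part $y\psi_{s_1}(y)$ is bounded by $2s_1$ and is $C$-Lipschitz in $y$. Fix $t>0$. If $s_0$ is large, Lemma \ref{maurey} gives a $t$-net of $\cY$ small enough for a union bound in \eqref{avg}. Hence with high probability
\begin{equation}\label{low}
\sup_{y\in\cY}\|P(\bar\lambda y\psi_{s_1}(y))\|\le m^{-1/2}+Ct .
\end{equation}
Choose $J$ and $t$, then $s_1$, then $s_0$ and $m$. The bounds \eqref{high} and \eqref{low} give the claim.
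\end{proof}

\begin{lemma}\label{caseB}
Assume (B). Let $0<\eta<1/3$, $L=\log N$, $H=L^{15/4}$ and
\[
\cS=\{v=u+\Phi g:\ \|v\|\le2,\ \|u\|_\infty\le1/\eta,\ \|g\|_1\le1/H\}.
\]
With high probability, every $Ah$ with $h\in D$ is within $3\eta$ of $\cS$. For large $N$ we have $\|v\|_\infty\le2\sqrt N/H$ on $\cS$. Moreover, for $16/\eta\le s\le4\sqrt N/H$, the set $\cS$ has a $d_s$-net of radius $C((\eta s)^{-1}+L^{-5/4})$ and logarithmic size at most $C_KNs^{-2}L^{-3}$.
\end{lemma}

\begin{proof}
For fixed $h\in D$, put $h'=h1_{\{|h|\le H\}}$ and $g=\Lambda(h-h')$. Then $Ah=Ah'+\Phi g$ and $\|g\|_1\le1/H$. Since $(|z|-1/\eta)_+\le\eta|z|^2/4$ and $\EE|Ah'(\omega)|^4\le2$, the quantity $\|(|Ah'|-1/\eta)_+\|$ has mean at most $\eta$. It is $H$-Lipschitz in $\lambda$, so it exceeds $2\eta$ with probability at most $4\exp(-c\eta^2NL^{-15/2})$. An $\eta$-net of $D$ has logarithmic size at most $C\eta^{-2}NL^{-8}$. A union bound proves the first claim.

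The bound on $\|v\|_\infty$ follows from $\|\Phi g\|_\infty\le\sqrt N/H$. For the nets, use Lemma \ref{maurey} with $\varrho=1/H$, $p=L$ and $R=\lceil C_KNs^{-2}L^{-4}\rceil$. Here $Ns^{-2}L^{-4}\ge1$. Since $\|\cdot\|_\infty\le C_K\|\cdot\|_p$, this approximates $\Phi g$ uniformly to within $sL^{-5/4}$. Now apply \eqref{level} with $t=1/\eta+sL^{-5/4}$.
\end{proof}

We can now prove Proposition \ref{indep}.

\begin{proof}
Fix a small $\eta$ and then a large $s_0$. In case (A), let $\cS$ be the intersection of $\cK(\Phi,s_0)$ with the unit ball, and put $\delta_s=s^{-1/8}$. In case (B), take $\cS$ from Lemma \ref{caseB} and put $\delta_s=(\eta s)^{-1}+L^{-5/4}$. In both cases only $O(\log N)$ levels $s>s_0$ occur on $\cS$, and over these levels $\sum\delta_s\le\eta$ when $s_0$ and $N$ are large.

The function $\chi(z,v)\psi_{s_0}(v)$ is bounded and Lipschitz, with constants depending only on $s_0$. So by Lemma \ref{weak}(i), with high probability
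\[
|\Av(\chi^\circ(G,Ah)\psi_{s_0}(Ah))|\le\eta\qquad\text{for all }h\in D .
\]
The remainder $\chi^\circ(z,v)(1-\psi_{s_0}(v))$ has $v$-gradient at most $C(1+|v|)$, with $C$ independent of $s_0$. By Lemma \ref{caseA} or \ref{caseB}, we may replace $Ah$ in its average by some $v\in\cS$ at a cost of $C\eta$. It remains to bound $\sum_{s>s_0}F_s(v)$ on $\cS$, where
\[
F_s(v)=\Av\big(\chi^\circ(G,v)\varphi_s(v)\big).
\]

The integrand is $Cs$-Lipschitz in $v$ and $Cs^2$-Lipschitz in $G$. It vanishes outside the set $\{|v|>s/2\}$, which has density at most $16/s^2$. It follows that $|F_s(v)-F_s(v')|\le Cd_s(v,v')$. For fixed $v$, Cauchy--Schwarz shows that $F_s(v)$ is $CKs$-Lipschitz in $\lambda$, and (F2) gives $|\EE F_s(v)|\le CKN^{-1/6}$. By (F1),
\[
\mathbb P\big(|F_s(v)|>\delta_s+CKN^{-1/6}\big)\le4\exp(-c_KN\delta_s^2/s^2).
\]
In case (A) the exponent is $c_KNs^{-9/4}\ge c'_KN^{7/16}$. In case (B) it is at least $c_KNs^{-2}L^{-5/2}\ge c'_KL^5$. In both cases it dominates the logarithmic size of the $d_s$-net. So with high probability $|F_s(v)|\le C\delta_s+CKN^{-1/6}$ for all levels and all $v\in\cS$. Summing over the levels gives a total error of $C\eta+o(1)$.
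\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

Call $x\in\Gamma\setminus\{0\}$ \emph{good} if, for every choice of $\sgn0$,
\begin{equation}\label{good}
\Re Q(x)\ge\tfrac18r(x)\sin^2\theta(x).
\end{equation}
We first show that points near the solution are good, whatever their peaks. Write $c_j=\binom{1/2}{j}^2$.

\begin{lemma}\label{local}
Let $0<a\le1$. With high probability, every $x\in\Gamma\setminus\{0\}$ with $r(x)\ge a$ and $\tan\theta(x)\le a/32$ is good.
\end{lemma}

\begin{proof}
We may assume $\tau=\tan\theta>0$. Write $\hat x=e^{i\nu}(f+\tau h)/\sqrt{1+\tau^2}$ with $h\in D$, and put $v=Ah$. For $u\ne0$, define
\[
\Delta(z,u)=\frac{|z|\sgn(z+u)-z}{u}.
\]
The numerator has modulus at most $\big||z|-|z+u|\big|+|u|$, so $|\Delta|\le2$. Frequencies with $v=0$ contribute zero in what follows. We have
\[
e^{-i\nu}T(x)=f+\tau A^*\big(v\Delta(G,\tau v)\big),\qquad f-\ip{\hat x}f\hat x=\frac{\tau^2f-\tau h}{1+\tau^2}.
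\]
Therefore
\begin{equation}\label{Qloc}
Q(x)=e^{i\nu}\sin^2\theta\,\Big(1-\Av\big(|v|^2\Delta(G,\tau v)\big)+E\Big),\qquad|E|\le2\tau\le a/16 .
\end{equation}

We claim that $\EE\Delta(\xi,u)\in[0,3/4]$. Let $\mu(t)$ be the mean of $|e^{i\phi}+t|$ over $\phi$. This function is even, convex and continuously differentiable. By rotation invariance, $\EE\Delta(\xi,u)=\EE[\mu'(t)/t]$ with $t=|u|/|\xi|$, which is nonnegative. Parseval's identity for $(1+te^{i\phi})^{1/2}$ gives $\mu(t)=\sum_jc_jt^{2j}$ for $0\le t\le1$, and $\mu(t)=t\mu(1/t)$ for $t\ge1$. For $t\ge1$ it follows that $\mu'(t)/t\le t^{-1}-t^{-3}/4\le3/4$. On $(0,1]$ the function $\mu'(t)/t$ is increasing. This proves the claim.

To apply Proposition \ref{indep}, we remove the singularities of $\Delta$. For small $\eta$, let
\[
\Xi(z,u)=(1-\psi_\eta(z))(1-\psi_\eta(z+u))\psi_{1/\eta}(z).
\]
Then $\EE(1-\Xi(\xi,u))\le C\eta^2$ for all $u$. Each of the functions $Z=\Xi\Delta$ and $Z=1-\Xi$ satisfies
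\[
|Z|+|\nabla_zZ|+|u||\nabla_uZ|\le C_\eta,\qquad|\partial_\tau Z(z,\tau v)|\le C_\eta|v| .
\]
For $|u|\ge\eta/2$ this follows by differentiation, since $\eta\le|z|\le2/\eta$ and $|z+u|\ge\eta$ on the support of $\Xi$. For $|u|\le\eta/2$ it follows from the formula $\Delta=|z|u^{-1}\int_0^1\mathrm D\sgn(z+tu)[u]\,dt$, where $\mathrm D$ is the real differential.

Hence $|v|^2Z(z,\tau v)\in C_\eta\cX$, uniformly in $\tau$. Apply Proposition \ref{indep} to both choices of $Z$ and all $\tau\in\{1/N,2/N,\dots,1\}$. Passing to the other values of $\tau\in(0,1]$ costs $C_\eta\Av|v|^3/N\le C_\eta N^{-1/2}$. Since $|\Delta-\Xi\Delta|\le2(1-\Xi)$, for small $\eta$ we obtain with high probability
\[
\big|\Av\big(|v|^2(\Delta(G,\tau v)-\EE\Delta(\xi,\tau v))\big)\big|\le a/16
\]
for all $h\in D$ and $\tau\in(0,1]$. So the bracket in \eqref{Qloc} is within $a/8$ of a real number that is at least $1/4$. As $\cos\nu\ge r\ge a$, we get $\Re Q\ge(r/4-a/8)\sin^2\theta$, which implies \eqref{good}.
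\end{proof}

Away from the solution we compare with the Gaussian model. The function $F$ in the next proof also governs Zhang's analysis of alternating minimization with Gaussian measurements \cite{Z}.

\begin{lemma}\label{flat}
For every $\delta>0$ there is $\ep(\delta)>0$ with the following property. For every $H$ there is $H'$ such that, with high probability, every $(H,\ep(\delta))$-flat unit vector $x\in\Gamma$ satisfies:
\begin{itemize}
\item[\rm(i)] $\Re Q(x)\ge\frac\pi8r(x)\sin^2\theta(x)-\delta$, if $r(x)\ge0$;
\item[\rm(ii)] $T(x)$ is $(H',\delta)$-flat.
\end{itemize}
\end{lemma}

\begin{proof}
The circular Gaussian laws on $\CC^2$ with unit variances form a compact family. Suppose that laws whose marginals have unit second moments converge weakly to one of them. Then $|z|^2+|u|^2$ is uniformly integrable. So the integrals of any function of quadratic growth converge, provided it is continuous almost everywhere for the limit. By Lemma \ref{weak}(ii), the integrals of such a function against $[G,Ax]$ and $\gamma_x$ are therefore as close as we wish once $\ep$ is small. The required size of $\ep$ does not depend on $H$.

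(i) Apply this to $\bar z|z|\sgn u$, to $|z||u|$, and to $|z|^2 1_{\{u=0\}}$, which accounts for the choice of $\sgn0$. Then $Q(x)$ is within $\delta$ of
\[
e^{i\nu}\,\EE\big[\overline{(\xi-\zeta\cos\theta)}\,|\xi|\sgn\zeta\big],\qquad\zeta=\xi\cos\theta+\xi'\sin\theta,
\]
where $\xi'$ is an independent copy of $\xi$. The expectation is real by conjugation symmetry. Since $\xi-\zeta\cos\theta=-\sin\theta\,\partial_\theta\zeta$, it equals $\sin^2\theta\,F'(\cos\theta)$, where $F(\cos\theta)=\EE|\xi||\zeta|$. The classical formula for correlated Rayleigh variables \cite{Mid} is
\[
F(\rho)=\frac\pi4\,{}_2F_1\big(-\tfrac12,-\tfrac12;1;\rho^2\big)=\frac\pi4\sum_{j\ge0}c_j\rho^{2j}.
\]
It gives $F'(\rho)\ge\pi\rho/8$, and (i) follows.

(ii) Let $q(z,u)=\min(|z|,1/\eta)\,u/\max(|u|,\eta)$. This function is $1$-Lipschitz in $z$ and $\eta^{-2}$-Lipschitz in $u$. It differs from $|z|\sgn u$ by at most $|z|1_{\{|z|>1/\eta\text{ or }|u|<\eta\}}$. Let $x'$ be $x$ clipped at $H$, and put $w=q(G,Ax')$. Choosing $\eta$ and then $\ep$ small in terms of $\delta$, we get $\|Y\sgn Ax-w\|\le\delta/2$. It remains to show that $\Phi^*w$ is $(H',\delta/2)$-flat.

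Since $\|w\|\le1$, the set $\{|\Phi^*w|>H'\}$ has density at most $(H')^{-2}$. The norm of $\Phi^*w$ restricted to this set is therefore at most
\[
\sup\{\Re\ip{\Phi g}w:\ \|g\|\le1,\ \|g\|_1\le1/H'\}.
\]
For fixed $g$ and $x$, the quantity $\Re\ip{\Phi g}w$ is odd under $\lambda\mapsto-\lambda$, so it has mean zero. It is $(K+H\eta^{-2})$-Lipschitz in $\lambda$. It thus exceeds $\delta/4$ with probability at most $4e^{-c'N}$, where $c'>0$ does not depend on $H'$ or $m$. It is also Lipschitz in $\Phi g$ and in $x$. For large $H'$, Lemma \ref{maurey} and (F3) give nets small enough for a union bound.
\end{proof}

We can now prove Theorem \ref{main}.

\begin{proof}
Put $a=K^{-2}$, $\tau_0=a/32$ and $\delta_0=a\tau_0^2/8$. We use Lemma \ref{local} once and Lemma \ref{flat} a number of times depending only on $K$, and we work on the intersection of the resulting events. For each value of $H$ used below,
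\begin{equation}\label{crit}
r(x)\ge a\ \text{ and }\ \hat x\text{ is }(H,\ep(\delta_0))\text{-flat}\quad\Longrightarrow\quad x\text{ is good}.
\end{equation}
If $\tan\theta\le\tau_0$, this is Lemma \ref{local}. Otherwise $\sin^2\theta\ge\tau_0^2/2$, so $\frac{\pi-1}8r\sin^2\theta\ge\delta_0$, and Lemma \ref{flat}(i) applies.

\medskip\noindent(a) Let $\eta=\|\tilde Y-Y\|$ and $\tilde T=A^*(\tilde Y\sgn Af_*)$, so that $f_*=\PO\tilde T$ and $\|\tilde T-T(f_*)\|\le\eta$. By \eqref{cone}, $\|f_*\|=\ip{\hat f_*}{\tilde T}$ and $\Re\ip f{\tilde T}\le\Re\ip f{f_*}$. Hence
\[
\Re\ip{f-\ip{\hat f_*}f\hat f_*}{\tilde T}\le0,\qquad\text{so}\qquad\Re Q(f_*)\le\eta\sin\theta .
\]
The point $f_*$ is good by \eqref{crit}, so $\sin\theta\le8K\eta$. Also $\big|\|f_*\|-1\big|\le\eta+1-\cos\theta$. Therefore
\[
\|f_*-e^{i\nu}f\|\le\eta+(1+\sqrt2)\sin\theta\le21K\eta .
\]

\medskip\noindent(b) Write $b_k,r_k,\theta_k,\Psi_k$ for the values at $f_k$. We have $\Psi_0\ge r_0^2\ge a$. By Proposition \ref{mono}, $b_k$ is nondecreasing and $a\le b_k\le\|f_{k+1}\|\le1$. Choose an integer $k_*$ with $30a^{-3/2}k_*^{-1/2}\le\tau_0/2$.

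We first show that the iterates up to time $k_*$ are flat. Define tolerances backwards by
\[
\ep_{k_*}=\ep(\delta_0),\qquad\ep_j=\min\{\ep(\delta_0),\,\ep(a\ep_{j+1})\}.
\]
Define heights forwards by $H_0=K$ and $H_{j+1}=KH_j'/a$, where $H_j'$ comes from Lemma \ref{flat} with $H=H_j$ and $\delta=a\ep_{j+1}$. The vector $\hat f_0$ is $(H_0,\ep_0)$-flat. If $\hat f_j$ is $(H_j,\ep_j)$-flat, then $T(f_j)$ is $(H'_j,a\ep_{j+1})$-flat. The map $\PO$ is nonexpansive and increases the supremum norm by a factor of at most $K$. Since $\|f_{j+1}\|\ge a$, the vector $\hat f_{j+1}$ is $(H_{j+1},\ep_{j+1})$-flat.

Next we show by induction that every $f_k$ is good. This holds for $f_0$ by \eqref{crit}. Suppose it holds for $f_0,\dots,f_k$. Proposition \ref{mono} gives
\begin{equation}\label{lyap}
\Psi_{j+1}\ge\Psi_j+\tfrac18r_j\sin^2\theta_j\quad(j\le k),\qquad r_j\ge\Psi_j\ge a\quad(j\le k+1).
\end{equation}
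Since $\Psi\le1$, we get $\sum_{j\le k}\sin^2\theta_j\le8/a$. As $b_k\ge b_j\ge\cos\theta_j$ for $j\le k$, it follows that
\[
1-b_k^2\le\frac8{a(k+1)} .
\]
The component of $T(f_k)$ orthogonal to $f_k$ has norm at most $(1-b_k^2)^{1/2}$. So $|Q(f_k)|\le(1-b_k^2)^{1/2}\sin\theta_k$, and \eqref{good} gives $\sin\theta_k\le(8/a)(1-b_k^2)^{1/2}$. By Proposition \ref{mono}, $\|\hat f_{k+1}-\hat f_k\|^2\le2(1-b_k)$. Since $\sin\theta(x)$ is the distance from $\hat x$ to $\CC f$,
\begin{equation}\label{rate}
\sin\theta_{k+1}\le(10/a)(1-b_k^2)^{1/2}\le30a^{-3/2}(k+1)^{-1/2}.
\end{equation}
If $k+1\le k_*$, then $f_{k+1}$ is good by \eqref{crit}. Otherwise $\tan\theta_{k+1}\le\tau_0$, and $f_{k+1}$ is good by Lemma \ref{local}. This completes the induction.

The error bound follows from \eqref{rate} and $b_k\le\|f_{k+1}\|\le1$. Every limit point is of the form $e^{i\nu}f$ with $\cos\nu=\lim\Psi_k$, so there are at most two. Since $\|f_{k+1}-f_k\|\to0$, the sequence converges.

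\medskip\noindent(c) In the real case $r_k=\cos\theta_k$, so $\Psi_k\ge\cos^2\theta_k$. Then \eqref{lyap} gives
\[
\Psi_{k+1}\ge\Psi_k+\tfrac18\Psi_k(1-\Psi_k).
\]
For $u_k=(1-\Psi_k)/\Psi_k$ this implies $u_{k+1}\le u_k(8-\Psi_k)/(9-\Psi_k)\le\frac89u_k$, and $u_0\le K^2$. Hence
\[
\|f_{k+1}-f\|^2\le2-2\Re\ip f{f_{k+1}}\le2(1-\Psi_k)\le2K^2(8/9)^k,
\]
which is the stated bound.

If $\Gamma$ is a complex subspace, the iteration commutes with global phase changes. Before each step, rotate $f_k$ so that $\ip f{f_k}>0$. This preserves flatness and $\theta_k$ and does not decrease $r_k$, so the rotated point is still good. The same computation then applies to $b_k\cos\theta_k$ in place of $\Psi_k$.
\end{proof}

\section{Proof of Proposition \ref{trap}}\label{appC}

\begin{proof}
Put $b_*=\EE|\xi|=\sqrt\pi/2$. Write a unit vector $x\in\Gamma$ as $x=\rho f+x_\perp$ with $\rho=\cos\theta$, and put $u=|Ax_\perp|$. Fix $\ep>0$. By Lemma \ref{weak}(i), for large $\ell$ and with high probability,
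\begin{equation}\label{bpop}
\big|b(x)-\Av\EE\big(|\xi|\,|\rho\xi+u|\big)\big|\le\ep\qquad\text{for all unit }x\in\Gamma .
\end{equation}
The unbounded test function is allowed because $|G|^2$ is uniformly integrable, as in the proof of Lemma \ref{flat}, and $\|u\|\le1$.

For small $\rho$ and all $u\ge0$ we have
\[
\EE\big(|\xi|\,|\rho\xi+u|\big)\le b_*\big(\tfrac12(1+u^2)+0.45\rho^2\big).
\]
For $u\ge0.9$, Taylor's formula shows that the left side is $b_*(u+3\rho^2/(8u))+O(\rho^3)$. For $u\le0.9$, it is at most $b_*u+\rho$, while $\frac12(1+u^2)-u\ge0.005$. Fix such a small $\rho_0\in(0,1/10]$. Since $\Av u^2=1-\rho^2$, \eqref{bpop} gives
\begin{equation}\label{wall}
b(x)\le b_*(1-\rho_0^2/20)+\ep\qquad\text{whenever }\cos\theta(x)=\rho_0 .
\end{equation}

We now find a point with a larger value of $b$, using the classical fact that a chirp has a nearly flat spectrum \cite{New}. The sequence $e^{i\pi n^2/\ell}$, $0\le n<\ell$, has autocorrelation of modulus $|\sin(\pi j^2/\ell)/\sin(\pi j/\ell)|$ at lag $0<j<\ell$. This is at most $C\min(j',\ell/j')$, where $j'=\min(j,\ell-j)$, and the squares sum to $O(\ell^{3/2})$. Let $x_0$ be the normalized indicator of a cube on which the mask is the product of $d$ such chirps. Since $M_j\ge2\ell$, we get $\|Ax_0\|_4^4=(1+O(\ell^{-1/2}))^d$. By H\"older's inequality, $\|Ax_0\|_1\ge\|Ax_0\|_4^{-2}\ge1-\ep$ for large $\ell$.

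On each cube, the mask is uniformly within $\ep$ of this pattern with a positive probability that does not depend on $N$. The cubes are independent, so such a cube exists with probability tending to one. Its normalized indicator $x_0$ has $\|Ax_0\|_1\ge1-2\ep$ and $\cos\theta(x_0)\le K(\ell^d/N)^{1/2}$. By \eqref{bpop}, $b(x_0)\ge b_*-4\ep$ for large $N$.

Take $\ep$ with $5\ep<b_*\rho_0^2/20$. Let $x$ maximize $b$ over the compact set of unit vectors in $\Gamma$ with $\cos\theta\le\rho_0$. By \eqref{wall}, $\cos\theta(x)<\rho_0$, so $x$ is a local maximizer of $b$ on $\Gamma$. The squared residual at $y$ is $(\|y\|-b(y))^2+1-b(y)^2$. Hence $f_*=b(x)x$ is a local minimizer of the residual on $\Gamma$.

Finally, the convex function $y\mapsto\|Ay-Y\sgn Af_*\|^2$ dominates the squared residual and equals it at $f_*$. So $f_*$ minimizes this function on $\Gamma$ locally, and hence globally. The function equals $\|y-T(f_*)\|^2$ plus a constant, which shows that $f_*=\PO T(f_*)$.
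\end{proof}

\end{document}
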